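# A Converse to Occam's Razor for Agnostic Learning

Claude

*Autonomous unpublished manuscript*

**Abstract:** An Occam algorithm learns by finding a short hypothesis that fits the data. We determine how many examples it costs to learn in this way when no hypothesis fits perfectly. For binary outcomes, suppose a polynomial-time test on $\tilde O(\epsilon^{-c})$ examples, $c\ge2$, distinguishes every labeling that is $\epsilon$-correlated with a class from random labelings. We turn it into a polynomial-time Occam algorithm that certifies excess risk $\epsilon$ from $\tilde O(\epsilon^{-c})$ examples, and we prove the reverse implication. The algorithm is *graded*: it outputs hypotheses of increasing size, and only a weighted sum of their errors must match the best in the class. Hypotheses are described by sample instances and bits, and are decoded with a public random string. The construction extends to convex Lipschitz losses, given a test for the subgraphs of the class. From an arbitrary polynomial-time agnostic learner with exponent $c$ we obtain exponent $c+1$. Occam algorithms with a size bound fixed in advance give $c+2$, and loose empirical risk minimization gives $2c+2$. No black-box reduction improves any of these exponents.

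## 1. Introduction

A short hypothesis that fits many examples can be trusted, however it was found. This form of Occam's Razor reduces learning to optimization, and one would like to know whether anything is lost in the reduction. In the PAC model essentially nothing is lost: any efficient learner can be converted into an efficient algorithm that finds very short consistent hypotheses [4, 19].

Van Horn and Martinez [21] carried the Razor over to Haussler's model, in which even the best hypothesis may err. They showed that learning reduces to *loose empirical risk minimization*, that is, matching the best empirical risk in a class with a somewhat larger hypothesis. They did not address the converse. The PAC argument compresses the labels of the target, and here we do not know which labels the best hypothesis assigns. What survives of that argument is weak. It turns a learner that needs $\epsilon^{-2}$ examples into a loose minimizer whose guarantee needs $\epsilon^{-6}$.

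In this paper we show that black-box reductions cannot avoid this loss, and we find a form of the Razor that does much better. The new form is equivalent, up to logarithmic factors in the sample size, to the ability to distinguish structure from pure noise. Thus a kernel method, a semidefinite relaxation or any other efficient procedure with that ability can be replaced by one whose accuracy is certified, at the same rate, by the length of its output. For an arbitrary agnostic learner the cost is one extra factor of $1/\epsilon$, which is also optimal for black-box reductions.

## 2. Background

### 2.1. Occam's Razor and its converse in the PAC model

Blumer et al. [3] proved that it suffices for PAC learning to fit any $m$ examples with a hypothesis from a class of VC dimension $pm^a$, where $a<1$ and $p$ is polynomial in the size of the target. Board and Pitt [4] proved a converse for classes closed under exception lists: run the learner on the empirical distribution and list its mistakes. Schapire [19] used boosting to make the size of the hypothesis polylogarithmic in $m$. Littlestone and Warmuth [15] showed that the forward argument also works when a hypothesis is described by pointing to examples in the sample.

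### 2.2. Haussler's model and loose risk minimization

In Haussler's model [12], examples $(x,y)$ are drawn independently from an unknown distribution, and a hypothesis $h$ incurs a loss $l(h(x),y)\in[0,1]$. Its expected loss is the *risk* $\mathbf r(h)$, and its average loss on a sample is the *empirical risk* $\hat{\mathbf r}(h)$. We fix a nonempty class $H$ and write $\mathbf r^*$ and $\hat{\mathbf r}^*$ for the infima over $H$. Haussler measures accuracy by the relative distance $d_\nu(r,s)=|r-s|/(\nu+r+s)$. To exceed $\mathbf r^*$ by at most $\alpha$ in this distance, it suffices that

$$\mathbf r(g)\le(1+\alpha)\mathbf r^*+\alpha\nu. \tag{1}$$

We assume that instances are $n$-bit strings. Unless stated otherwise, outcomes are *binary*: $y\in\{-1,1\}$, hypotheses take values in $[-1,1]$, and $l(y',y)=(1-y'y)/2$. For Boolean hypotheses this is the misclassification loss.

A loose ERM (empirical risk minimization) algorithm [21] returns $g$ with $\hat{\mathbf r}(g)\le\hat{\mathbf r}^*$ from a class of pseudodimension $pm^a$. Van Horn and Martinez run it with a geometric sequence of size bounds and choose among the results on a hold-out set. The exponent of $1/\alpha$ in their sample complexity is $2/(1-a)$. Kearns and Schapire [13] have a related theorem that allows some slack in the empirical risk.

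Converses without time bounds are known. David, Moran and Yehudayoff [9] compress a noisy classification sample by first finding the best hypothesis in the class, which is the step a loose minimizer is meant to avoid. For general losses they obtain slack $\epsilon$ with size equal to the sample complexity at accuracy $\epsilon$. Attias et al. [1] give approximate compression schemes for regression. A scheme with slack $\epsilon$ and size $\epsilon^{-c}$ needs about $\epsilon^{-c-2}$ examples before its Occam bound falls to $\epsilon$. Goldberg, Nanashima and Oliveira [10] study learning and compression from the viewpoint of meta-complexity.

### 2.3. Refutation

A learner can be used to distinguish structured labels from random ones, and Daniely, Linial and Shalev-Shwartz [8] based hardness results on this fact. Vadhan [20] proved a converse in the PAC model. Kothari and Livni [14] proved one for agnostic learning under a fixed distribution, using a hybrid argument and boosting at a polynomial cost in examples. Their tests need only recognize independently drawn samples. Ours must recognize every correlated labeling, as is usual in the refutation of constraint satisfaction problems.

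## 3. Summary of Results

Throughout, $c\ge2$ is a constant and $p\ge1$ is a parameter of the class. The notation $\tilde O$ hides constants and fixed powers of logarithms of the parameters. "Polynomial time" means polynomial in $n$, $p$, the sample size, the inverse accuracy and $\log(1/\delta)$, where $\delta$ is the failure probability.

**Definition 1** A *learner with exponent $c$ and scale $p$* takes $\epsilon$ and $\tilde O(p\epsilon^{-c})$ examples from any distribution. In polynomial time it outputs a polynomial-time hypothesis, which has risk at most $\mathbf r^*+\epsilon$ with probability at least $3/4$.

**Definition 2** A *refuter* is a randomized polynomial-time test. It takes $\gamma\in\{1/2,1/4,\dots\}$, instances $x_1,\dots,x_T$ and signs $w_1,\dots,w_T$, where $T=T(\gamma)\ge10\gamma^{-2}$. For every choice of instances:

1. if $\sum_t w_th(x_t)\ge\gamma T$ for some $h\in H$, it accepts with probability at least $3/4$;
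2. if the signs are uniformly random, it accepts with probability at most $1/4$.

It has *exponent $c$ and scale $p$* if $T(\gamma)=\tilde O(p\gamma^{-c})$.

Any efficiently computable nonnegative upper bound on $\sup_h T^{-1}\sum_t w_th(x_t)$ gives a refuter, provided its mean over random signs is at most $\gamma/4$. This covers tractable relaxations with small Rademacher complexity. For example, for linear functions of norm at most one on the Euclidean unit ball, the bound $\|\sum_t w_tx_t\|/T$ gives $T(\gamma)=16\gamma^{-2}$. A loose ERM algorithm gives a refuter with exponent $2/(1-a)$.

**Definition 3** A *description* is a list of instances from the sample together with a bit string. Its *size* $\mathrm{siz}\ge1$ is the number of instances plus the number of bits. A deterministic polynomial-time decoder turns a description into a hypothesis. The decoder may consult a *public string*, drawn at random independently of the sample.

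For a fixed public string, the Boolean hypotheses with descriptions of size at most $s$ have VC dimension $O(ns)$. So descriptions also define a space stratified by dimension, in the sense of [21].

**Definition 4** A *graded Occam algorithm with exponent $c$ and scale $p$* takes any $m$ examples, an accuracy $2^{-J}$ and $\delta>0$. In polynomial time it outputs descriptions $g_1,\dots,g_J$ with $\mathrm{siz}(g_j)=\tilde O(p2^{cj})$. With probability at least $1-\delta$, over its coins and the public string,

$$\sum_{j=1}^J2^{-j}\,\hat{\mathbf r}(g_j)\le\hat{\mathbf r}^*+\frac{2^{-J}}m. \tag{2}$$

Condition (2) says that if the short hypotheses are slightly worse than the best in $H$, then some long hypothesis is much better. That gain pays for its length. The Occam penalty of $g_j$ is about $\sqrt{p2^{cj}/m}$, but it enters the analysis with weight $2^{-j}$. When $m\approx p2^{cJ}$, the weighted penalties total only about $2^{-J}$.

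Our main result (Theorems 5 and 6) is as follows.

> For binary outcomes, $H$ has a graded Occam algorithm with exponent $c$ and scale $p$ if and only if it has a refuter with exponent $c$ and scale $p$. In that case the $g_j$ with the least Occam bound satisfies (1), with confidence $1-\delta$, after
> $$\tilde O\!\left(\frac{p\alpha^{-c}+\alpha^{-2}\log\delta^{-1}}{\nu}\right) \tag{3}$$
> examples.

For $c=2$ this has the form of Haussler's bound for exact risk minimization. When $\hat{\mathbf r}^*=0$ and $J=2$, condition (2) forces a Boolean $g_1$ to be consistent, and its size is $\tilde O(p)$, as in Schapire's theorem. Corollary 7 extends the construction to convex Lipschitz losses.

Theorems 8–10 compare the forms of the Razor. Starting from a procedure with exponent $c$, the table gives the exponent of $1/\epsilon$ in the sample size at which the resulting Occam guarantee reaches $\epsilon$.

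| Starting from | Loose ERM | Fixed size, with slack | Graded |
|---|---|---|---|
| a refuter | $2c+2$ | $c+2$ | $c$ |
| a learner | $2c+2$ | $c+2$ | $c+1$ |

Every entry is attained, and none can be lowered by a reduction that uses the given procedure as a black box. We do not know whether the lower bounds hold for unrestricted algorithms under standard complexity assumptions. The first two upper bounds in the second row are the arguments of [4, 9].

The main proof combines several known devices. Prediction by random playout is due to Cover [7] and was made efficient in [6, 18]. Median boosting was used for compression by Hanneke, Kontorovich and Sadigurschi [11]. We use the "round or cut" strategy of Carr et al. [5], implemented by Polyak's switching method [17]. The final step is a signed-digit expansion [2], in the spirit of Bernoulli factories [16]. The new points are that a bare accept/reject test suffices to compress a fractional optimum at every precision, and that the digits of this optimum satisfy (2).

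## 4. Proof of Results

### 4.1. Four lemmas

We use the Chernoff, Hoeffding and Bernstein inequalities freely, including Hoeffding's inequality for sampling without replacement. The first lemma is the standard compression bound [15]. For $m\ge2$ define

$$\Lambda(g)=\frac{\mathrm{siz}(g)\ln(2m+4)+\ln(1/\delta)}m,\qquad U(g)=\hat{\mathbf r}(g)+2\sqrt{\hat{\mathbf r}(g)\Lambda(g)}+6\Lambda(g).$$

We call $U(g)$ the *Occam bound* of $g$.

**Lemma 1** For any loss in $[0,1]$, with probability at least $1-\delta$ over $m$ independent examples, every description satisfies $\mathbf r(g)\le U(g)$.

**Proof.** There are at most $(m+2)^s$ ways to choose the sample positions and bits of a description of size $s$. Fix one. If $s>m/2$ then $\Lambda\ge1$ and there is nothing to prove.

Otherwise, at least $m/2$ examples are unused and hence independent of $g$. Their average loss is at most $\hat{\mathbf r}+2s/m\le\hat{\mathbf r}+\Lambda$. By the Chernoff bound,

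$$\mathbf r\le\hat{\mathbf r}+\Lambda+2\sqrt{\mathbf r\Lambda}$$

except with probability $e^{-m\Lambda}=\delta(2m+4)^{-s}$. Solving gives $\sqrt{\mathbf r}\le\sqrt\Lambda+\sqrt{\hat{\mathbf r}+2\Lambda}$, and so $\mathbf r\le U$. The failure probabilities sum to at most $\sum_{s\ge1}2^{-s}\delta=\delta$. □

The next lemma turns a refuter into a sequential predictor of real numbers. It requires no continuity or convexity of the refuter.

**Lemma 2** Let $H$ have a refuter, and put $S=\lceil23\ln(1/\gamma)\rceil\,T(\gamma)$. There is a polynomial-time procedure, deterministic given the public string, that maps instances $x_1,\dots,x_S$ and rationals $v_1,\dots,v_S$ to predictions $\pi_1,\dots,\pi_S$ and signs $w_1,\dots,w_S$. The prediction $\pi_t$ does not depend on $v_t,\dots,v_S$. With probability at least $1-\delta$ over the public string, all inputs and all $h\in H$ satisfy

$$\frac1S\sum_t|v_t-\pi_t|\le\frac1S\sum_tw_t\,(v_t-h(x_t))+5\gamma. \tag{4}$$

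**Proof.** We first amplify the refuter. Split $S$ signed instances at random into blocks of length $T(\gamma)$, and accept if the refuter accepts more than $2/5$ of the blocks. On random signs the blocks are independent given the split, so the acceptance probability is at most $\exp(-2(0.15)^2\cdot23\ln(1/\gamma))\le\gamma$.

Suppose instead that $\sum_tw_th(x_t)\ge2\gamma S$. A given block has correlation below $\gamma$ with probability at most $e^{-\gamma^2T/2}<0.01$, so it is rejected with probability at most $0.26$. By Markov's inequality the amplified test accepts with probability at least $1-0.26/0.6>1/2$.

Fix the instances. For a sign string $\omega$ of length at most $S$, let $q(\omega)$ be the probability that the amplified test accepts $\omega$ followed by random signs. We have shown that

$$q(\emptyset)\le\gamma,\qquad \sum_tw_th(x_t)\le2\gamma S+2S\,q(w)\quad\text{for all }w\in\{-1,1\}^S,\ h\in H. \tag{5}$$

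Let the public string contain $Q$ independent tapes, each supplying the missing signs and the coins of the test. Let $\hat q(\omega)$ be the fraction of tapes on which the test accepts. There are at most $2^{nS+S+1}$ choices of the instances and $\omega$. Hence $Q=O(S^2\gamma^{-2}(nS+\log\delta^{-1}))$ ensures, with probability $1-\delta$, that $|\hat q-q|\le\gamma/(2S)$ for all of them.

For $t=1,\dots,S$ define

$$\pi_t=S\big(\hat q(w_{<t},+1)-\hat q(w_{<t},-1)\big),$$

and let $w_t=1$ if $v_t\ge\pi_t$ and $w_t=-1$ otherwise. Since $q(w_{<t})$ is the average of $q$ over its two extensions,

$$w_t\pi_t\ge2S\big(q(w_{\le t})-q(w_{<t})\big)-\gamma.$$

Summing over $t$ and applying (5) gives $\sum_tw_t\pi_t\ge\sum_tw_th(x_t)-5\gamma S$. Finally $|v_t-\pi_t|=w_t(v_t-\pi_t)$, which yields (4). □

Now fix instances $x_1,\dots,x_N$, possibly with repetitions, and identify a hypothesis with its vector of values on them. We show that any vector can either be compressed or be separated from all of $H$.

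**Lemma 3** Suppose the public string satisfies (4). Given a rational $f\in[-1,1]^N$, one can find in expected polynomial time one of the following:

1. a description, of size $O(S\log(1/\gamma)\log(2N))$, of a real function $\phi$ with $|\phi(x_i)-f_i|\le57\gamma$ for all $i$;
2. a *cut*, that is, a vector $\xi$ with $\|\xi\|_1\le1$ and $\langle\xi,f-h\rangle>\gamma$ for all $h\in H$.

**Proof.** Round each $f_i$ to a nearest multiple $v_i$ of $\gamma$. Given a tuple $(i_1,\dots,i_S)$, we may run Lemma 2 on the instances $x_{i_t}$ and values $v_{i_t}$. Call the tuple *bad* if the left side of (4) exceeds $7\gamma$. A bad tuple yields the vector $\xi=S^{-1}\sum_tw_t\mathbf e_{i_t}$, where the $\mathbf e_i$ are the coordinate vectors. This is a cut, because $\langle\xi,v-h\rangle>2\gamma$ by (4) and $|\langle\xi,v-f\rangle|\le\gamma$.

For a distribution $\mu$ on $\{1,\dots,N\}$, consider the following trial. Choose a position $t$ uniformly, and choose the indices at all other positions independently from $\mu$. Let $\psi(x)$ be the prediction $\pi_t$ obtained when the instance $x$ is placed at position $t$. This is well defined because $\pi_t$ does not use the value at that position. The function $\psi$ has a description of size $O(S\log(1/\gamma))$.

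Examine the $N$ ways of filling position $t$ with an index. The trial *succeeds* if one of them gives a bad tuple, or if

$$\mu\{i:|\psi(x_i)-v_i|>56\gamma\}\le1/4. \tag{6}$$

To bound the probability of failure, draw $i_t$ from $\mu$ as well. Let $E$ be the event that the tuple is not bad and $|v_{i_t}-\pi_t|>56\gamma$. A tuple that is not bad has such an error at no more than $1/8$ of its positions, and $t$ is independent of the full tuple. So $\Pr[E]\le1/8$. Conditioned on any failed trial, $E$ has probability greater than $1/4$. Therefore a trial fails with probability at most $1/2$.

We now boost. Give every index weight one, and perform $R=2\lceil3\log_2N\rceil+1$ rounds. In each round let $\mu$ be proportional to the weights, and repeat the trial until it succeeds. If a bad tuple appears, return its cut. Otherwise keep $\psi$ and double the weights of the indices in the set in (6).

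At the end the total weight is at most $N(5/4)^R<2^{R/2}$. So every index was doubled fewer than $R/2$ times. The pointwise median $\phi$ of the $R$ functions is therefore within $56\gamma$ of each $v_i$, and within $57\gamma$ of each $f_i$. □

An ordinary binary digit of a number cannot be determined from an approximation to the number. Allowing the digits $-1,0,1$ removes this difficulty.

**Lemma 4** Given reals $\phi_1,\dots,\phi_J$, define digits recursively. Put $z_j=2^{j-1}(\phi_j-\sum_{i<j}2^{-i}d_i)$, and let $d_j$ be $1$ if $z_j>1/4$, $-1$ if $z_j<-1/4$, and $0$ otherwise. If $f\in[-1,1]$ and $|\phi_j-f|\le2^{-j-1}$ for all $j$, then

$$f=\sum_{j=1}^J2^{-j}d_j+2^{-J}e\quad\text{for some }e\in[-1,1].$$

**Proof.** Let $e_j=2^j(f-\sum_{i\le j}2^{-i}d_i)$. Then $e_0=f$, $e_j=2e_{j-1}-d_j$, and $|z_j-e_{j-1}|\le1/4$. Suppose $|e_{j-1}|\le1$. If $d_j=1$ then $e_{j-1}>0$; if $d_j=-1$ then $e_{j-1}<0$; and if $d_j=0$ then $|e_{j-1}|\le1/2$. In each case $|e_j|\le1$. □

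### 4.2. The main theorem

**Theorem 5** If $H$ has a refuter with exponent $c$ and scale $p$, then for binary outcomes it has a graded Occam algorithm with exponent $c$ and scale $p$. The hypotheses $g_j$ are Boolean.

The algorithm need not find a member of $H$, or even a point of its convex hull. It finds a fractional vector that fits the sample as well as $H$ does and that Lemma 3 succeeds in compressing.

**Proof.** We treat a more general objective, which will be needed in Corollary 7. Let $L$ be a rational affine function on $[-1,1]^N$ that is nonnegative there, and whose gradient $b$ has $\|b\|_1\le1$. For the present theorem $N=m$ and $L=\hat{\mathbf r}$.

Put $\gamma_j=2^{-j-7}$ and $\eta=\min\{\gamma_J,\,2^{-J}/(2m)\}$. With probability at least $1-\delta/2$, the public string satisfies (4) for all of $\gamma_1,\dots,\gamma_J$. Assume that it does.

Start with $f=0$ and repeat the following $\lfloor N/\eta^2\rfloor+1$ times:

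1. Apply Lemma 3 to $f$ with each of $\gamma_1,\dots,\gamma_J$.
2. If some application returns a cut, let $\xi$ be that cut. Otherwise record $f$ and the functions $\phi_1,\dots,\phi_J$ obtained, and let $\xi=b$.
3. Replace $f$ by $f-\eta\xi$, clipped coordinatewise to $[-1,1]$.

Fix $h\in H$. Since $\|\xi\|_2\le1$ and clipping does not increase the distance to $h$, each step changes $\|f-h\|_2^2$ by at most $-2\eta\langle\xi,f-h\rangle+\eta^2$. The initial squared distance is at most $N$. Hence some step has $\langle\xi,f-h\rangle<\eta$. That step cannot use a cut, so it records a vector with $L(f)-L(h)=\langle b,f-h\rangle<\eta$.

Take the record with the least value of $L(f)$. As $h$ was arbitrary, $L(f)\le\inf_HL+\eta$.

We have $|\phi_j(x_i)-f_i|\le57\gamma_j\le2^{-j-1}$. Apply the rule of Lemma 4 pointwise to $\phi_1,\dots,\phi_J$. This defines functions $d_1,\dots,d_J$ on the whole instance space. On the sample,

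$$f=\sum_j2^{-j}d_j+2^{-J}e,\qquad e\in[-1,1]^N.$$

This is a convex combination, and $L$ is affine with $L(e)\ge0$. Therefore $\sum_j2^{-j}L(d_j)\le L(f)$.

Each $d_j$ is the average of the two Boolean functions obtained by replacing all its zeros by $1$ or all by $-1$. Let $g_j$ be the one with the smaller value of $L$. Then

$$\sum_j2^{-j}L(g_j)\le\inf_HL+\frac{2^{-J}}{2m}, \tag{7}$$

which implies (2).

The function $g_j$ is determined by $\phi_1,\dots,\phi_j$ and one more bit. By Lemma 3 its size is $O(\log(2N)\sum_{i\le j}i^2\,T(\gamma_i))=\tilde O(p2^{cj})$.

There are polynomially many boosting rounds in all, and the vectors $f$ have a common denominator of polynomial length. Each trial succeeds with probability at least $1/2$. So we may limit the number of trials per round to a logarithmic bound, at a total failure probability of $\delta/2$. If the limit is reached, or nothing is recorded, the algorithm outputs constants. □

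We next prove the sample complexity bound and the reverse implication.

**Theorem 6** Suppose $H$ has a graded Occam algorithm with exponent $c$ and scale $p$.

1. Let the loss take values in $[0,1]$, let $0<\alpha,\nu\le1$, and put $J=\lceil\log_2(32/\alpha)\rceil$. For all $m$ above a threshold of the form (3), the output $g$ with the least Occam bound satisfies $\mathbf r(g)\le U(g)\le(1+\alpha)\mathbf r^*+\alpha\nu$ with probability at least $1-3\delta$.
2. For binary outcomes, $H$ has a refuter with exponent $c$ and scale $p$.

**Proof.** Put $\kappa=2^{-J}$ and $\lambda_j=2^{j-J}/J$, so that $\sum_j2^{-j}\lambda_j=\kappa$. Since $c\ge2$, we have $4^{J-j}2^{cj}\le2^{cJ}$. Hence, for all $m$ above a threshold of the form (3),

$$\Lambda(g_j)\le\nu\lambda_j^2\qquad(1\le j\le J). \tag{8}$$

It follows that $U(g_j)\le\hat{\mathbf r}(g_j)+7\lambda_j(\hat{\mathbf r}(g_j)+\nu)$.

Let $u=\min_jU(g_j)$. Then $\hat{\mathbf r}(g_j)\ge u-7\lambda_j(u+\nu)$ for every $j$. This is trivial if $\hat{\mathbf r}(g_j)\ge u$, and otherwise follows from the preceding inequality. Multiply by $2^{-j}$, sum, and apply (2). Since (8) implies $1/m\le\nu$, we obtain

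$$(1-8\kappa)u\le\hat{\mathbf r}^*+8\kappa\nu.$$

Fix $h\in H$ with $\mathbf r(h)\le\mathbf r^*+\kappa\nu$. By (8) with $j=1$, $\ln(1/\delta)/m\le\nu\kappa^2$. Bernstein's inequality then gives $\hat{\mathbf r}(h)\le(1+\kappa)\mathbf r(h)+2\kappa\nu$ with probability at least $1-\delta$. Thus

$$u\le\frac{(1+\kappa)\mathbf r^*+12\kappa\nu}{1-8\kappa}\le(1+\alpha)\mathbf r^*+\alpha\nu,$$

because $\kappa\le\alpha/32$. Lemma 1 completes the first part.

For the second part take $\kappa=\gamma/8$, $\delta=1/4$ and $\nu=1$. Let $m=T\ge10\gamma^{-2}$ be large enough for (8); some $T=\tilde O(p\gamma^{-c})$ suffices. Run the algorithm on the examples $(x_t,w_t)$, and accept if

$$\hat{\mathbf r}(g_j)\le1/2-\sqrt{\Lambda(g_j)/2}\quad\text{for some }j.$$

Fix the instances and the public string. On random signs, a given description of size $s$ meets this condition with probability at most $(2T+4)^{-s}/4$. A union bound as in Lemma 1 shows that the test accepts with probability at most $1/4$.

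If some $h$ has correlation at least $\gamma$, then $\hat{\mathbf r}^*\le(1-\gamma)/2$. If (2) held and the test rejected, we would have

$$(1-\kappa)/2-\kappa\le\sum_j2^{-j}\hat{\mathbf r}(g_j)\le(1-\gamma)/2+\kappa.$$

This says $\gamma\le5\kappa$, which is false. So the test accepts with probability at least $3/4$. □

For a class of functions into $[0,1]$, the *subgraph class* consists of the functions of $(x,\theta)$ that equal $1$ if $h(x)\ge\theta$ and $-1$ otherwise. Its VC dimension is the pseudodimension of the function class, so a refuter for it is a computational counterpart of bounded pseudodimension.

**Corollary 7** Let decisions lie in $[0,1]$. Let the loss be convex and 1-Lipschitz in the decision, and rational and polynomial-time computable at rational decisions. If the subgraph class of $H$ has a refuter with exponent $c$ and scale $p$, then $H$ has a graded Occam algorithm with the same exponent and scale.

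**Proof.** Let $G$ be the least power of two that is at least $2^{J+1}m$, and put $\Delta_k(y)=l(k/G,y)-l((k-1)/G,y)$. Use the $N=mG$ instances $(x_i,k/G)$ and the objective

$$L(f)=\frac1m\sum_{i=1}^m\Big(l(0,y_i)+\sum_{k=1}^G\Delta_k(y_i)\,\frac{1+f_{i,k}}2\Big).$$

Its gradient has $\ell_1$ norm at most $1/2$.

By convexity $\Delta_k(y)$ is nondecreasing in $k$, so the sum of any $r$ of these numbers is at least the sum of the first $r$. Thus at a vertex of the cube the $i$th term is at least $l(r_i/G,y_i)$, where $r_i$ counts the $k$ with $f_{i,k}=1$. In particular $L\ge0$ on the cube.

For Boolean $g$, let $\bar g(x)$ be the fraction of $k$ with $g(x,k/G)=1$. Then $\hat{\mathbf r}(\bar g)\le L(g)$. At the subgraph of $h$, the value of $L$ is at most $\hat{\mathbf r}(h)+1/G$. So (7) gives (2) for $\bar g_1,\dots,\bar g_J$. Each pair $(x_i,k/G)$ in a description costs one sample instance and $\log_2G$ bits. □

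The remaining upper bounds in the table are now easy.

**Theorem 8** Let outcomes be binary.

1. A learner with exponent $c$ and scale $p$ gives a refuter, and hence a graded Occam algorithm, with exponent $c+1$ and scale $p$.
2. Given a learner or a refuter with exponent $c$ and scale $p$, one can find in polynomial time, with probability at least $3/4$, a Boolean hypothesis of size $\tilde O(p\epsilon^{-c})$ with $\hat{\mathbf r}\le\hat{\mathbf r}^*+\epsilon$. One can likewise find one of size $\tilde O(pm^{c/(c+1)})$ with $\hat{\mathbf r}\le\hat{\mathbf r}^*$.

**Proof.** Let $t$ be the learner's sample size at accuracy $\gamma/8$, and take $T=\lceil\max\{4t/\gamma,12/\gamma^2\}\rceil$. Draw $t$ of the $T$ positions uniformly with replacement, and run the learner on them to get $g$. Accept if the sum of $w_ig(x_i)$ over the positions not drawn is at least $\gamma T/2$.

If some $h$ has correlation at least $\gamma$, then with probability at least $3/4$ the sum over all positions is at least $3\gamma T/4$. The drawn positions contribute at most $t\le\gamma T/4$, so the test accepts. On random signs the positions not drawn are independent of $g$, so the test accepts with probability at most $e^{-\gamma^2T/8}<1/4$.

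For the second part, given a refuter, take the best $g_j$ from Theorem 5 with $J=\lceil\log_2(4/\epsilon)\rceil$. Given a learner, run it with accuracy $\epsilon/2$ on the empirical distribution, taking its coins from the public string. Its output is described by its training examples. Thresholding that output at the best point of a grid of spacing $\epsilon/2$ makes it Boolean at a further cost of at most $\epsilon/2$.

As long as $\hat{\mathbf r}(g)>\hat{\mathbf r}^*$, there is a sample instance at which reversing $g$ removes at least one error. So $\lceil\epsilon m\rceil$ exceptions remove the slack. Take $\epsilon=m^{-1/(c+1)}$. □

The last statement provides a randomized loose ERM algorithm with $a=c/(c+1)$, up to logarithmic factors. For this value $2/(1-a)=2c+2$.

### 4.3. Optimality for black-box reductions

In this section an algorithm has access to $H$ only through calls to a refuter or learner. That procedure is an oracle, whose own running time is disregarded. The total length of the calls is bounded by a fixed polynomial in the sample size, and the algorithm is otherwise unrestricted. Both lower bounds hold for classes with a single member.

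**Theorem 9** Let $m$ be large and $m^{-1/(c+1)}\le\sigma\le m^{-1/(c+2)}$. Suppose a black-box algorithm has the following properties for every Boolean class $\{h\}$ on $\{1,\dots,m\}$ and every refuter for it with $T(\gamma)=\lceil\gamma^{-c}\ln^2m\rceil$:

1. on every sample of size $m$, with probability at least $3/4$, it outputs a Boolean $g$ with $\hat{\mathbf r}(g)\le\hat{\mathbf r}(h)+\sigma/10$;
2. for each public string, its possible outputs form a class of VC dimension at most $B$.

Then $B=\Omega(\sigma^{-c}/\log m)$.

We first note the consequences. At $\sigma=m^{-1/(c+1)}$, the theorem shows that loose ERM requires $a\ge c/(c+1)$. At $\sigma=m^{-1/(c+2)}$, it shows that the slack plus $\sqrt{B/m}$ is at least $m^{-1/(c+2)}$ up to logarithmic factors. A graded algorithm with exponent below $c$ would also contradict it, by taking the best $g_j$. Theorems 5 and 6 turn the refuter into a learner with exponent $c$, using polynomially many calls, so these bounds hold for reductions from learners as well.

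**Proof.** Identify Boolean functions with their positive sets. Say that $G$ *fits* $F$ if $|G\cap F|-|G\setminus F|\ge\sigma m/10$.

Let $\mathcal F$ be a list of $M=\lceil\exp(\sigma^{-c}/20)\rceil$ independent random sets, each containing each point independently with probability $1/4$. For fixed $G$, the variable $3^{|G\cap F|-|G\setminus F|}$ has mean one. So $G$ fits a given member with probability at most $3^{-\sigma m/10}$. Since $\sigma^{-c}\le\sigma m$, this is at most $1/(4M)$ for large $m$.

The probability that some $G$ fits $m$ members is therefore at most $2^m4^{-m}$. Also $\ln M=o(m)$, so with high probability every member has at least $0.24m$ points. Fix a list in which all members are this large and no set fits $m$ members.

Choose $F^*\in\mathcal F$ uniformly. Let $V$ contain each point of $F^*$ independently with probability $\sigma$, and let $h=V$. For an input to the refuter, write $W(x)$ for the sum of the signs at $x$, and $W(A)=\sum_{x\in A}W(x)$. With $X=\{1,\dots,m\}$, the refuter accepts if any of the following holds:

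- (a) $-W(X)\ge\gamma T/2$;
- (b) $\sum_xW(x)^2>16T$;
- (c) $\sigma W(F)\ge\gamma T/8$ for some $F\in\mathcal F$;
- (d) $W(V)-\sigma W(F^*)\ge\gamma T/8$.

If none holds, then $\sum_tw_th(x_t)=2W(V)-W(X)<\gamma T$, as required.

On random signs, (b) has probability at most $1/16$, and (a) and (d) have probability $o(1)$. Condition (c) is impossible if $\gamma>8\sigma$. Otherwise $\gamma^2T\ge(8\sigma)^{2-c}\ln^2m$, so (c) has probability at most $M\exp(-\gamma^2T/(128\sigma^2))=o(1)$. Thus we have a valid refuter for every $(F^*,V)$.

Let $R_0$ be the test without (d); it does not depend on $(F^*,V)$. Fix $F^*$ and a call for which (b) fails. Over the choice of $V$, condition (d) has probability at most $\exp(-\gamma^2T/512)=m^{-\omega(1)}$. Hence, on any input independent of $V$ given $F^*$, the algorithm runs exactly as it would with $R_0$, except with probability $o(1)$.

Give the algorithm all $m$ points, labeled by $F^*$. A hypothesis $G$ makes $|F^*|-|G\cap F^*|+|G\setminus F^*|$ errors, while $h$ makes $|F^*|-|V|$. With probability $1-o(1)$ we have $|V|\ge\sigma m/5$, and then a successful output fits $F^*$. So, using $R_0$, the algorithm fits a uniformly random member of $\mathcal F$ with probability at least $3/4-o(1)$.

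The same is therefore true when it uses the real refuter and the labels come from an independent random member of $\mathcal F$. By averaging, there are $(F^*,V)$ and a public string for which at least $2M/3$ members are fitted by possible outputs. There are then at least $2M/(3m)$ such outputs. Sauer's lemma gives $(m+1)^B\ge2M/(3m)$, which proves the theorem. □

Finally we show that the extra factor in the first part of Theorem 8 is necessary. The reason is that a learner may reach its goal by memorizing examples, which is of no use to a refuter.

**Theorem 10** Let $\gamma$ be small and $10\gamma^{-2}\le T\le(2\gamma)^{-(c+1)}$. No black-box test satisfies both conditions of Definition 2, at these values of $\gamma$ and $T$, for every Boolean class $\{h\}$ on $\{1,\dots,T\}$ and every learner for it that uses $O(\epsilon^{-c}\ln^4T)$ examples.

By the proof of the second part of Theorem 6, no black-box reduction from learners can then give a graded algorithm with exponent below $c+1$.

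**Proof.** Put $\sigma=2\gamma$, so that $\sigma^{c+1}T\le1$, and put $p=\ln^4T$. For any $y,h\in\{-1,1\}^T$ we construct a learner for $\{h\}$.

At accuracy $2\epsilon\le1$, it uses three samples of size $t=\lceil p\epsilon^{-c}\rceil$. Let $W_i(x)$ be the sum of the labels at $x$ in sample $i$, and let $k(x)$ be the number of occurrences of $x$ in sample 1. Put

$$\tau(x)=A\sqrt{k(x)+1},\qquad Z=\{x:|W_1(x)|\le\tau(x)\},$$

where $A$ is a large constant times $\ln T$. Let $\tilde W_i(x)$ be $W_i(x)$ clipped to $[-3\tau(x),3\tau(x)]$.

Outside $Z$ the learner predicts the sign of $W_1$. On $Z$ it predicts $h$ if

$$\sum_{x\in Z}\tilde W_2(x)\,(h(x)-\sigma y(x))\ge\epsilon t, \tag{9}$$

and otherwise it predicts $\tilde W_3/(3\tau)$.

We verify that this is a learner. Fix a distribution, and let $\mu(x)=\mathbf E[W_1(x)]/t$. By the Chernoff and Bernstein inequalities, with probability $1-o(1)$ every $x$ has $\mathbf Ek(x)\le2k(x)+O(\ln T)$ and

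$$|W_i(x)-t\mu(x)|\le\tau(x)\qquad(i=1,2,3).$$

In that event the prediction outside $Z$ is the optimal one. On $Z$ we have $|\mu(x)|\le2\tau(x)/t$, and no clipping occurs. If (9) holds, the output is therefore at least as good as $h$.

Suppose (9) fails, and put $\beta=\sum_{x\in Z}|\mu(x)|\le1$. Condition on sample 1 and apply Hoeffding's inequality to sample 2. Except with probability $o(1)$, this gives

$$\sum_{x\in Z}\mu(x)h(x)\le\sigma\beta+2\epsilon.$$

The correlation of the output on $Z$ is $\sum_{x\in Z}\mu(x)W_3(x)/(3\tau(x))$. Given sample 1, this is a sum of $t$ independent terms of magnitude at most $2/(3t)$. It is therefore within $\epsilon$ of its mean except with probability $o(1)$. By two applications of the Cauchy–Schwarz inequality, that mean is at least

$$\frac{t\beta^2}{3\sum_x\tau(x)}\ge\rho\beta^2,\qquad\text{where }\rho=\frac t{3A\sqrt{T(t+T)}}.$$

We claim that $\sigma\beta\le\epsilon+\rho\beta^2$. This is clear if $\epsilon\ge\sigma$. If $\epsilon<\sigma$, it suffices that $\epsilon\rho\ge\sigma^2$, and for large $T$ we have

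$$\epsilon\rho\ge\frac{p\sigma^{1-c}}{5AT}\ge\frac p{5A}\sigma^2\ge\sigma^2\qquad\text{if }t\le T,$$

$$\epsilon\rho\ge\frac{\sqrt p\,\sigma^{1-c/2}}{5A\sqrt T}\ge\frac{\sqrt p}{5A}\sigma^{3/2}\ge\sigma^2\qquad\text{if }t>T.$$

Thus the correlation of the output falls short of that of $h$ by at most $4\epsilon$, and its excess risk is at most $2\epsilon$.

Now choose $y$ uniformly, and choose the values $h(x)$ independently with means $\sigma y(x)$. Any call to the learner, even one that is not an independent sample, satisfies $\sum_x\tilde W_2(x)^2\le18A^2t$. Indeed at most $t$ terms are nonzero, and $\sum_xk(x)=t$. So, given $y$, a fixed call satisfies (9) with probability at most $\exp(-p/(36A^2))=T^{-\omega(1)}$.

Let $L_0$ be the oracle that always acts as if (9) fails; it does not depend on $(y,h)$. On any input independent of $h$ given $y$, the test runs exactly as it would with $L_0$, except with probability $o(1)$.

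Give the test all $T$ points with signs $y$. We have $\sum_xy(x)h(x)\ge\gamma T$ with probability at least $1-e^{-\gamma^2T/2}>0.99$, so a correct test accepts with probability greater than $0.74$. Using $L_0$, it therefore accepts uniformly random signs with probability at least $0.74-o(1)$. The same holds when it uses the real learner and receives random signs independent of $(y,h)$. For some $(y,h)$ this violates the second condition of Definition 2. □
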